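\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\I}{\mathcal I}
\newcommand{\Rr}{\mathcal R}
\newcommand{\Ee}{\mathcal E}
\newcommand{\W}{\mathcal W}
\newcommand{\Hh}{\mathcal H}
\newcommand{\XX}{\mathsf X}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{\bf Mass Imputation for Adaptively Recruited Non-probability Samples with Many Auxiliary Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Summary.}
Kim, Park, Chen and Wu linearized the mass imputation estimator for a fixed number $p$ of auxiliary variables. We allow $p$ to grow with the size $n$ of the non-probability sample, and we allow recruitment to depend on earlier answers through an unknown rule. The usual estimator can then lose the root-$n$ rate, however slowly $p$ diverges. For generalized linear imputation models we construct an estimator that has a martingale linearization whenever $p=o(n/\log^2n)$, with a remainder smaller than every power of $n$. No sparsity, propensity model or stability of the recruitment is required. When recruitment is stable, the expansion reduces to that of Kim et al. A replication variance estimator gives valid confidence intervals. A minimax lower bound shows that the range of $p$ is optimal up to one logarithmic factor. For the linear model the threshold is exactly of order $n/\log n$.

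\section{Introduction}

Web panels and other non-probability samples are cheap and timely, but the mechanism that produces them is unknown. A common remedy is to borrow auxiliary information from a probability sample of the same population. Mass imputation does this by fitting a prediction model on the non-probability sample $B$, predicting the study variable for each unit of the probability sample $A$, and applying the survey weights to the predictions (Rivers, 2007; Kim and Rao, 2012).

The basic theory is due to Kim, Park, Chen and Wu (2021). For a mean function $m(x;\beta)$ with a parameter of fixed dimension, their Theorem 1 writes the estimator as
\begin{equation}\label{kim}
N^{-1}\sum_{i\in A}w_i\,m(x_i;\beta^*)+N^{-1}\sum_{i\in B}\{y_i-m(x_i;\beta^*)\}\,g(x_i;\beta^*)+o_p(n_B^{-1/2}),
\end{equation}
where $g$ involves the inverse of an information matrix computed from all of $B$. Two difficulties arise in using this result. First, ignorability is credible only with a rich set of auxiliary variables, so the dimension $p$ should be large. Second, participation often depends on the answers of earlier participants. Respondents refer their acquaintances, and vendors redirect their recruitment as data arrive. Such selection is still at random in the sense of Rubin (1976). However, it makes $g$ depend on the residuals, and the second sum in (\ref{kim}) need not be centered.

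Three lines of earlier work bear on these difficulties. The first is in survey sampling. It includes doubly robust estimation (Chen, Li and Wu, 2020), sparse high-dimensional models (Yang, Kim and Song, 2020) and nonparametric mass imputation (Chen, Yang and Kim, 2022). In these papers participation does not react to other units' answers.

The second is bias correction without sparsity. Plug-in estimators can fail when $p$ is of order $\sqrt n$ (Portnoy, 1988). Lin et al.\ (2024) reach $p\ll n^{2/3}$, up to logarithms, for estimating equations that include generalized linear models. Higher-order corrections are developed by Koltchinskii and Li (2023) and Bonhomme et al.\ (2026), and Chang and Kuchibhotla (2026) reach $p=o(n/\log^2n)$ for precision matrices and linear projection parameters. These results concern independent and identically distributed observations.

The third is inference from adaptively collected data. Lai and Wei (1982) assume a stable design. Deshpande et al.\ (2018) and Khamaru et al.\ (2021) correct least squares in linear models without knowing the selection rule. Zhang, Janson and Murphy (2021) and Lin, Khamaru and Wainwright (2023) treat nonlinear models using known selection probabilities. Lattimore (2023) and Lin et al.\ (2023) show that adaptivity can inflate the error for a single linear functional by a factor depending on $p$. We know of no root-$n$ result for a dense nonlinear model with $p\gg\sqrt n$ under an unknown adaptive rule.

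This paper resolves both difficulties together for generalized linear imputation models. We give an imputation method for which the weights in (\ref{kim}) are replaced by bounded linear forms whose coefficients depend only on earlier respondents. The second sum is then a martingale. The expansion holds for $p$ up to a constant multiple of $n/\log^2n$, uniformly over selection rules that keep the conditional second moments of the auxiliary variables well conditioned. We also prove that no estimator is uniformly root-$n$ consistent when $8n/\log n\le p\le n$, in either the linear or the logistic model.

The method runs stochastic gradient steps through the sample from the last respondent to the first, with complex random step sizes. Its ingredients have precedents. In the linear model a backward pass is a form of the decorrelation of Deshpande et al.\ (2018), and Kowshik et al.\ (2021) use reverse-order passes to learn dynamical systems. The averaging of iterates is that of Polyak and Juditsky (1992). Complex randomization was used for unbiased estimation by Stefanski (1989), and our step distribution encodes Cauchy's formula for a derivative, as in Lyness and Moler (1967). The new point is that the combination turns the error of a nonlinear fit into a martingale.

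Section \ref{setup} gives the setting and shows how the usual estimator fails. Section \ref{est} defines the new estimator, and Section \ref{theory} states its linearization and the lower bounds. Variance estimation is treated in Section \ref{var}, and Section \ref{conc} discusses limitations. All proofs are in the Supplementary Material, Section \ref{proofs}.

\section{Problem Setup}\label{setup}

The population has $N$ units, with auxiliary vectors $x_i\in\mathbb R^p$ and study values $y_i$. The parameter of interest is $\theta_N=N^{-1}\sum_{i=1}^Ny_i$. Sample $A$ has size $n_A$ and supplies $x_i$ and survey weights $w_i\ge0$. Sample $B$ has size $n=n_B\ge3$ and supplies $(X_1,Y_1),\dots,(X_n,Y_n)$, listed in order of recruitment. Let $(\F_t)$ be a filtration such that sample $A$ is $\F_0$-measurable and $(X_t,Y_t)$ is $\F_t$-measurable. It may contain information that the analyst does not see.

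The imputation model is $m(x;\beta)=\mu(x'\beta)$ with $\mu$ known. Dots denote derivatives, a prime denotes transposition without conjugation, and $\|\cdot\|$ is the Euclidean or operator norm. For an unknown vector $\beta^*$, put
\[
e_t=Y_t-\mu(X_t'\beta^*),\qquad \theta_A=N^{-1}\sum_{i\in A}w_i\,\mu(x_i'\beta^*).
\]
Fix a constant $K\ge2$ and a closed interval $\I$, both known. Call $x$ \emph{admissible} if $\|x\|^2\le Kp$ and $x'\beta^*\in\I$. We use the following conditions.

\begin{itemize}
\item[(C1)] $E(X_te_t\mid\F_{t-1})=0$ and $E\{\exp(|e_t|/K)\mid\F_{t-1},X_t\}\le K$.
\item[(C2)] $\|\beta^*\|\le K$, each $X_t$ is admissible, and $K^{-1}I\preceq E(X_tX_t'\mid\F_{t-1})\preceq KI$.
\item[(C3)] The function $\mu$ is real at real arguments and holomorphic near
\[
\Rr=\{z\in\mathbb C:\ \operatorname{dist}(\re z,\I)\le K^{-2},\ |\im z|\le K^{-2}\}.
\]
On $\Rr$ we have $\re\dot\mu\ge2/K$, $|\dot\mu|\le K$ and $|\ddot\mu|\le K$.
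\item[(C4)] Each $x_i$ with $i\in A$ is admissible, $N^{-1}\sum_Aw_i\le K$, and $N^{-1}\sum_Aw_ix_ix_i'\preceq KI$.
\end{itemize}
Throughout, $c$ and $C$ are positive constants that depend only on $K$ and may change between appearances.

Condition (C3) holds for the linear model with $\I=\mathbb R$. It holds for the logistic, probit and log-linear models with any bounded $\I$ and $K$ large enough. Condition (C2) takes the place of positivity. It permits some units to have no chance of selection, and it permits the law of $X_t$ to change at every step.

The first half of (C1) covers two situations.
\begin{itemize}
\item[(i)] \emph{Adaptive recruitment under a correct model.} Given the population covariates, the $y_i$ are independent with means $\mu(x_i'\beta^*)$, and $A$ is drawn independently of them. Each new respondent is chosen from the remaining units by a randomized rule that may use all covariates and all earlier answers. The two samples may overlap, and the sampling fractions are unrestricted.
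\item[(ii)] \emph{Independent recruitment under a working model.} The $(X_t,Y_t)$ are independent and identically distributed, independently of $A$, and $\beta^*$ solves $E(X_te_t)=0$. As in (\ref{kim}), neither ignorability nor a correct model is assumed.
\end{itemize}
In situation (i), $\theta_A-\theta_N$ is the ordinary sampling error of $A$ plus a term of order $N^{-1/2}$. The task is therefore to estimate $\theta_A$.

The usual mass imputation estimator is $\hat\theta_I=N^{-1}\sum_Aw_i\mu(x_i'\hat\beta)$, where $\hat\beta$ solves $\sum_tX_t\{Y_t-\mu(X_t'\beta)\}=0$. It can fail under mild adaptivity, as the following example shows.

There are $q=p-1$ regions and one characteristic $s\in\{-1,1\}$. The vector $x$ consists of $s$ and the $q$ region indicators, each indicator multiplied by $\sqrt q$. In the weighted sample $A$, each region has share $1/q$, and within each region $s=1$ has share $3/4$. The model is linear, with $\beta^*=0$ and standard normal errors. Each respondent comes from a uniformly chosen region. For $t\le n/2$, both values of $s$ are equally likely. Afterwards, a respondent from region $j$ has $s=\sigma_j$ with probability $3/4$, where $\sigma_j$ is the sign of the sum of the first-half answers in that region. Conditions (C1)--(C4) hold.

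\begin{proposition}\label{fail}
In this example, if $p\to\infty$ and $p\log^2n=o(n)$, then
$(n/p)^{1/2}(\hat\theta_I-\theta_A)\to-2/(15\sqrt\pi)$ in probability.
\end{proposition}

\section{The Backward Mass Imputation Estimator}\label{est}

We first extend $\mu$ to the complex plane. Let $[z]$ be the point of $\Rr$ nearest to $z$, and set $\tilde\mu(z)=\mu([z])+z-[z]$. Next let $\zeta=2e^{\ii\phi}$, where $\phi$ has density $(1+\cos\phi)/(2\pi)$ on $[0,2\pi)$. Then $E\zeta=1$ and $E\zeta^j=0$ for every $j\ge2$. Hence
\begin{equation}\label{cauchy}
Ef(\zeta)=f(0)+\dot f(0)
\end{equation}
for every $f$ holomorphic near the disc $|z|\le2$. The tuning constants are
\[
\rho=\Big(\frac{p\log^2n}{n}\Big)^{1/6},\qquad \gamma=\frac{\log n}{n\rho^2},\qquad n_0=n-\lceil\rho n\rceil .
\]
The imputation has three steps.

\begin{itemize}
\item[] \emph{Step 1.} Draw independent copies $\zeta_1,\dots,\zeta_n$ of $\zeta$, independently of $\F_n$, and define
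\[
\Phi_t(\beta)=\beta+\gamma\zeta_tX_t\{Y_t-\tilde\mu(X_t'\beta)\},\qquad\beta\in\mathbb C^p.
\]
\item[] \emph{Step 2.} Start from $\beta_n=0$ and compute $\beta_{t-1}=\Phi_t(\beta_t)$ for $t=n,n-1,\dots,1$. Put $\bar\beta=n_0^{-1}\sum_{u=0}^{n_0-1}\beta_u$, and reset $\bar\beta$ to zero if its norm exceeds $n$.
\item[] \emph{Step 3.} Impute $\hat y(x)=\re E_\zeta\,\tilde\mu(x'\bar\beta)$, where $E_\zeta$ averages over the $\zeta_t$ with the data fixed.
\end{itemize}
The backward mass imputation estimator is
\begin{equation}\label{ours}
\hat\theta=N^{-1}\sum_{i\in A}w_i\,\hat y(x_i).
\end{equation}

The reason for the backward order is as follows. The maps contract on average, so the starting value may be replaced by $\beta^*$. For a holomorphic $f$, the function $f_{t-1}=f\circ\Phi_1\circ\dots\circ\Phi_{t-1}$ is determined before respondent $t$ arrives, and
\[
f_t(\beta^*)=f_{t-1}(\beta^*+\gamma\zeta_te_tX_t).
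\]
By (\ref{cauchy}), averaging over $\zeta_t$ leaves an increment that is linear in $e_tX_t$. This increment has conditional mean zero. The argument applies only while every argument of $\tilde\mu$ stays in $\Rr$, and most of the proof is devoted to showing that adaptive selection cannot force one out.

\section{Main Theory}\label{theory}

Our main result is a finite-sample linearization. Write $E_0$ for expectation given $\F_0$.

\begin{theorem}\label{main}
There is $\rho_0>0$, depending only on $K$, such that the following holds under {\rm(C1)--(C4)} when $\rho\le\rho_0$. There are $\F_{t-1}$-measurable vectors $\mathbf c_t$ with $\|\mathbf c_t\|\le C$ such that
\begin{equation}\label{lin}
\hat\theta=N^{-1}\sum_{i\in A}w_i\,m(x_i;\beta^*)+\frac1n\sum_{t=1}^n\{Y_t-m(X_t;\beta^*)\}\,X_t'\mathbf c_t+r,
\qquad E_0r^2\le n^{-c/\rho}.
\end{equation}
In particular, $E_0(\hat\theta-\theta_A)^2\le C/n$. For every admissible $x$,
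\[
|E_0\hat y(x)-m(x;\beta^*)|\le n^{-c/\rho},\qquad E_0\{\hat y(x)-m(x;\beta^*)\}^2\le Cp/n .
\]
If $E_\zeta$ is replaced by the average of $R$ independent passes, then $\hat\theta$ changes by at most $Cp/(nR)$ in mean square.
\end{theorem}

Thus $\hat\theta-\theta_N=O_p(n_A^{-1/2}+n^{-1/2})$ in situation (i), for any design of $A$ that satisfies (C4) and has the usual root-$n_A$ sampling error. No convergence rate for a preliminary estimator is assumed. The imputed values do not depend on the weights, so the same file gives (\ref{lin}) for any $\F_0$-measurable domain, on setting the other weights to zero. One pass costs $O\{(n+n_A)p\}$ operations.

The next result shows that this protection has no first-order cost when recruitment is stable. Define the conditional information matrices $J_t=E\{\dot\mu(X_t'\beta^*)X_tX_t'\mid\F_{t-1}\}$.

\begin{theorem}\label{stable}
Assume the conditions of Theorem \ref{main}. Let $J$ be a symmetric $\F_0$-measurable matrix with $\|J^{-1}\|\le K^2$, and put
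\begin{equation}\label{tilde}
\tilde\theta=\theta_A+\frac1n\sum_{t=1}^ne_tX_t'\mathbf c,\qquad
\mathbf c=J^{-1}N^{-1}\sum_{i\in A}w_i\,\dot\mu(x_i'\beta^*)x_i .
\end{equation}
Then
\[
n\,E_0(\hat\theta-\tilde\theta)^2\le C\Big(\rho+\frac1n\sum_{t=1}^nE_0\|J_t-J\|\Big).
\]
\end{theorem}

In situation (ii) we may take $J=J_1$, and the last sum vanishes. The theorem also applies to quota samples and other selections that do not react to the answers, including deterministic ones.

\begin{corollary}\label{fixed}
Suppose that $\F_0$ determines the set $B$ and its covariates. Given $\F_0$, let the errors in $B$ be independent, with mean zero and $E_0\exp(|e_i|/K)\le K$. Assume {\rm(C3)}, {\rm(C4)} and $\|\beta^*\|\le K$. Assume also that the $x_i$, $i\in B$, are admissible, with $2K^{-1}I\preceq n^{-1}\sum_Bx_ix_i'\preceq(K/2)I$. Put $B$ in random order and compute $\hat\theta$ from its first $n-\lceil\rho n\rceil$ units. If $p\log^2n=o(n)$, then
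\[
\hat\theta=\tilde\theta+o_p(n^{-1/2}),
\]
where $\tilde\theta$ is given by (\ref{tilde}) for the whole of $B$, with $J=n^{-1}\sum_B\dot\mu(x_i'\beta^*)x_ix_i'$.
\end{corollary}

This is the expansion (\ref{kim}) for the estimating function $x\{y-\mu(x'\beta)\}$, now with $p=o(n/\log^2n)$. The only difference is that Kim et al.\ use the population mean of $\dot\mu(x'\beta^*)x$ in $\mathbf c$, where (\ref{tilde}) uses its estimate from $A$. The two versions differ by $o_p(n^{-1/2})$ whenever that estimate is consistent in norm.

We next ask how many auxiliary variables any method can accommodate. Let $\iota_1,\dots,\iota_p$ be the standard basis. In parts (b) and (c) below, $K$ is a sufficiently large absolute constant and $n$ is sufficiently large. Sample $A$ consists of the $2(p-1)$ points $\iota_1\pm\sqrt{p-1}\,\iota_j$, $j\ge2$, with equal weights summing to $N$. Infima are over all estimators $T$. Suprema are over all $\beta^*$ and all recruitment processes satisfying (C1)--(C4), so any admissible covariate vector is regarded as available for recruitment.

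\begin{theorem}\label{limit}
{\rm(a)} In the linear model, assume {\rm(C1)--(C4)}, with the second half of {\rm(C1)} replaced by $E(e_t^2\mid\F_{t-1},X_t)\le K$. Compute $\hat\theta$ with $\zeta_t=1$, $\gamma=1/(Kp)$, $n_0=\lceil n/2\rceil$ and no resetting. Then
\[
E_0(\hat\theta-\theta_A)^2\le C(n^{-1}+e^{-cn/p}).
\]
{\rm(b)} In the linear model with standard normal errors and $2\le p\le n$,
\[
\inf_T\sup P\{|T-\theta_A|\ge c(n^{-1/2}+e^{-2n/p})\}\ge1/4 .
\]
{\rm(c)} In the logistic model with binary answers, $\I=[-1,1]$ and $8n/\log n\le p\le n$,
\[
\inf_T\sup P\{|T-\theta_A|\ge c\,e^{-2n/p}/\log n\}\ge1/4 .
\]
\end{theorem}

Part (a) is an averaged form of decorrelation and is included for comparison with (b). Together they show that the linear model admits the root-$n$ rate for $p\le cn/\log n$ but not for $8n/\log n\le p\le n$. The obstruction is not a nearly singular design. For $8n/\log n\le p\le cn$, the construction in (b) has all eigenvalues of $n^{-1}\sum_tX_tX_t'$ in $[1/6,49]$ with probability tending to one. Least squares would attain the root-$n$ rate if such a design were fixed in advance.

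\section{Replication Variance Estimation}\label{var}

Users of an imputed file often have no access to sample $B$. We therefore adapt the random group method (Wolter, 2007), using groups of consecutive respondents.

Divide $B$ into $k$ consecutive groups of size $n/k$, taken to be an integer. Compute one column of imputed values from each group, with the tuning constants for size $n/k$. Let $\hat\theta_1,\dots,\hat\theta_k$ be the resulting estimates, and put
\[
\bar\theta=\frac1k\sum_{j=1}^k\hat\theta_j,\qquad
\hat V_B=\frac1{k(k-1)}\sum_{j=1}^k(\hat\theta_j-\bar\theta)^2,\qquad \hat V=\hat V_A+\hat V_B,
\]
where $\hat V_A$ estimates the design variance for $A$. Write $n_*=\min(n_A,n)$ and $\theta^*=N^{-1}\sum_{i=1}^Nm(x_i;\beta^*)$.

\begin{theorem}\label{ci}
Assume {\rm(C1)--(C4)}, $k\to\infty$, $k\le\sqrt n$ and $kp\log^2n=o(n)$. Suppose that $(\theta_A-\theta^*)/V_A^{1/2}\to N(0,1)$ in distribution for constants $V_A=O(n_A^{-1})$, and that $\hat V_A-V_A=o_p(n_*^{-1})$. Then $\hat V=O_p(n_*^{-1})$. For every $\alpha\in(0,1)$ and all constants $v\asymp n_*^{-1}$,
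\begin{equation}\label{interval}
\liminf P\Big\{|\bar\theta-\theta^*|\le\sqrt{2\log(2/\alpha)}\;\frac{v+\hat V}{2\sqrt v}\Big\}\ge1-\alpha .
\end{equation}
If also $n\hat V_B-\sigma_n^2\to0$ in probability for constants $\sigma_n^2$, and $n_*(V_A+\sigma_n^2/n)$ is bounded away from zero, then $(\bar\theta-\theta^*)/\hat V^{1/2}\to N(0,1)$ in distribution.
\end{theorem}

The number $v$ is a guess at the variance, made in advance. It affects the length of the interval but not its validity. When $\hat V=v$ and $\alpha=0.05$, the half-width is about $2.72\,\hat V^{1/2}$. Interval (\ref{interval}) allows the variance to remain random in the limit, as it may under adaptive recruitment. In situation (i), $\theta^*$ can be replaced by $\theta_N$ if $n_*/N\to0$.

To obtain $\hat V_A$, apply a design-based variance formula to the average of the $k$ columns. Suppose this formula is a nonnegative quadratic form in the values $f_i$, is bounded by $Cn_A^{-1}N^{-1}\sum_Aw_if_i^2$, and is ratio consistent at $f_i=m(x_i;\beta^*)$. The pointwise bound in Theorem \ref{main} and the triangle inequality then give the assumption on $\hat V_A$.

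\section{Concluding Remarks}\label{conc}

Mass imputation can attain the root-$n$ rate with nearly as many auxiliary variables as respondents, even when recruitment reacts to the answers in an unknown way. The only additional data required are the order in which the respondents arrived. Proposition \ref{fail} shows that the usual estimator must be changed to achieve this.

Our conditions are not weaker than those of Kim et al.\ in every respect. They allow a general smooth mean function and assume fourth moments. We use an analytic link, bounded covariate norms and, outside Theorem \ref{limit}(a), sub-exponential errors. We also leave a gap for the logistic model, where the largest feasible dimension lies between the orders $n/\log^2n$ and $n/\log n$. The tuning constants were chosen to simplify the proofs, and finite-sample performance has not been studied.

\section{Supplementary Material}\label{proofs}

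In Sections \ref{pre}--\ref{pstable} we condition on $\F_0$ and take $\rho_0$ sufficiently small. A quantity is called \emph{negligible} if it is at most $n^{C-c/\rho}$, and an event is negligible if its probability is. This property survives multiplication by fixed powers of $n$. After decreasing $c$ and $\rho_0$, a negligible quantity is at most $n^{-c/\rho}\le n^{-2}$. Put
\[
L=\lceil\rho/\gamma\rceil,\qquad \tau=\rho^{-1}\log n,\qquad s_t^*=\dot\mu(X_t'\beta^*),\qquad \G_t=\F_t\vee\sigma(\zeta_1,\dots,\zeta_t).
\]
The definitions give
\begin{equation}\label{scales}
\gamma p\log n=\rho^4,\qquad \rho\le\gamma L\le2\rho,\qquad L/p\ge\rho^{-3}\log n,\qquad \gamma p\tau=\rho^3 .
\end{equation}

\subsection{Preliminary bounds}\label{pre}

For $z\ne z_1$, the slope $s=\{\tilde\mu(z)-\tilde\mu(z_1)\}/(z-z_1)$ satisfies
\begin{equation}\label{slope}
\re s\ge1/K,\qquad|s|\le K+2 .
\end{equation}
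Indeed, $s=1-\omega+\omega s_1$, where $\omega=([z]-[z_1])/(z-z_1)$ and $s_1$ is an average of $\dot\mu$ over a segment of $\Rr$. Projection on a convex set gives $|\omega|\le1$ and $0\le\re\omega\le1$. Condition (C3) gives $\re s_1\ge2/K$ and $|\im s_1|\le1/K$. These imply (\ref{slope}).

We use the matrix Freedman inequality (Tropp, 2011a). Let $Z_j$ be symmetric $d\times d$ martingale differences with $\|Z_j\|\le b$ and $\|\sum_jE(Z_j^2\mid\text{past})\|\le\sigma^2$. Then
\[
P\Big(\Big\|\sum_jZ_j\Big\|\ge z\Big)\le2d\exp\{-z^2/(2\sigma^2+2bz/3)\}.
\]
By (\ref{scales}), this has the following consequence.
\begin{itemize}
\item[(F)] If $d\le n$, $b\le Cp$ and $\sigma^2\le CpL$, then $\|\sum_jZ_j\|\le\rho L$ outside a negligible event.
\end{itemize}

For an interval $S$ of integers, let $\XX_S$ be the matrix with rows $X_j'$, $j\in S$. Let $U_S$ be the strictly upper triangular part of $\XX_S\XX_S'$. Define $\W_t\in\G_t$ as the event that every interval $S\subset[1,t]$ with $|S|\le L$ satisfies
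\begin{gather}
\|\XX_S\|^2\le C_1L,\qquad\|U_S\|\le C_1L,\label{norms}\\
\Big\|\sum_{j\in S}(\zeta_js_j^*X_jX_j'-J_j)\Big\|\le\rho L .\label{conc1}
\end{gather}

\begin{lemma}\label{windows}
For a suitable $C_1=C_1(K)$, the following hold outside a negligible event: $\W_n$ occurs, and $\XX_S'\XX_S\succeq LI/(2K)$ for every interval $S\subset[1,n]$ of length $L$.
\end{lemma}

\begin{proof}
By (C2), $\|X_jX_j'\|\le Kp$ and $E\{(X_jX_j')^2\mid\G_{j-1}\}\preceq K^2pI$. Apply (F) to the conditionally centered versions of $X_jX_j'$ and of the real and imaginary parts of $\zeta_js_j^*X_jX_j'$. This gives (\ref{conc1}), the lower bound, and $\|\XX_S\|^2\le2KL$.

For $U_S$, let $\XX_{S,j}$ be $\XX_S$ with the rows of index at least $j$ set to zero. It is $\G_{j-1}$-measurable, and
\[
L^{-1}U_SU_S'=\sum_{j\in S}L^{-1}\XX_{S,j}X_jX_j'\XX_{S,j}' .
\]
Multiply the $j$th term by $\one\{\|\XX_{S,j}\|^2\le2KL\}$, which changes nothing when $\|\XX_S\|^2\le2KL$. The resulting term is positive semidefinite, has norm at most $Cp$, and has conditional mean of norm at most $C$. So (F) gives $\|U_S\|^2\le CL^2$. A union bound over the intervals completes the proof.
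\end{proof}

Given complex numbers $s_1,\dots,s_t$, which we call slopes, write
\[
D_j=I-\gamma\zeta_js_jX_jX_j',\qquad P_{u,v}=D_{u+1}\cdots D_v,\qquad P_{u,u}=I .
\]

\begin{lemma}\label{products}
Suppose that (\ref{norms}) holds for all intervals of length at most $L$ in $[1,t]$, that $|s_j|\le K+2$, and that
\begin{equation}\label{pos}
\sum_{j\in S}\re(\zeta_js_j)X_jX_j'\succeq\frac{L}{4K^2}I
\end{equation}
for all intervals $S\subset[1,t]$ of length $L$. Then, with $\lambda=c\gamma$, for $0\le u\le v\le t$ and $a\in\mathbb C^p$,
\begin{gather}
\|P_{u,v}\|\le Ce^{-2\lambda(v-u)},\label{decay}\\
\sum_{j=u+1}^te^{2\lambda(j-u)}|a'P_{u,j-1}X_j|^2\le\frac{C\|a\|^2}\gamma,\qquad
\sum_{j=1}^t|X_j'P_{j,t}a|^2\le\frac{C\|a\|^2}\gamma .\label{energy}
\end{gather}
If $v-u\le L$, then also
\begin{equation}\label{onewindow}
\Big\|P_{u,v}-I+\gamma\sum_{j=u+1}^v\zeta_js_jX_jX_j'\Big\|\le C\rho^2,\qquad\|P_{u,v}-I\|\le C\rho .
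\end{equation}
\end{lemma}

\begin{proof}
Let $S=(u,v]$ have length at most $L$. Put $\Lambda=\operatorname{diag}(\zeta_js_j)_{j\in S}$ and $\xi_j=X_j'P_{j,v}a$. Expanding one factor at a time gives
\[
\xi=\XX_Sa-\gamma U_S\Lambda\xi,\qquad P_{u,v}a=a-\gamma\XX_S'\Lambda\xi .
\]
Since $\gamma\|U_S\Lambda\|\le C\rho\le1/2$, we obtain $\|\xi\|^2\le CL\|a\|^2$ and $\|\xi-\XX_Sa\|\le C\rho\sqrt L\|a\|$. This proves (\ref{onewindow}). Each $D_j$ equals its transpose. The same argument in the opposite order, with $U_S'$ in place of $U_S$, therefore gives $\sum_{j\in S}|a'P_{u,j-1}X_j|^2\le CL\|a\|^2$.

The Hermitian part of $\XX_S'\Lambda\XX_S$ is the left side of (\ref{pos}). If $|S|=L$, it follows that $\|P_{u,v}\|\le1-c\gamma L+C\rho^2\le1-c\gamma L/2$. Splitting a general interval into pieces of length $L$ and one shorter piece proves (\ref{decay}). The same splitting bounds each sum in (\ref{energy}) by
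$CL\|a\|^2\sum_{l\ge0}e^{-2\lambda lL}\le C\|a\|^2/\gamma$.
\end{proof}

On $\W_t$, Lemma \ref{products} applies simultaneously to all slopes with $\max_j|s_j-s_j^*|\le2K\rho$. This follows from (\ref{norms}), (\ref{conc1}) and $J_j\succeq2K^{-2}I$.

\subsection{Proof of Theorem \ref{main}}\label{pmain}

For $0\le u\le t$ and $h\in\mathbb C^p$, define
\[
\beta_u^t(h)=\Phi_{u+1}\circ\dots\circ\Phi_t(\beta^*+h),\qquad\beta_u^t=\beta_u^t(0),
\]
and put $\beta_u^t=\beta^*$ for $u>t$. These are the iterates of a pass that uses only the first $t$ respondents and starts at or near $\beta^*$. The function $\beta_u^t(\cdot)$ is $\G_t$-measurable, and
\begin{equation}\label{next}
\beta_u^{t+1}=\beta_u^t(h_{t+1})\quad(u\le t),\qquad h_{t+1}=\gamma\zeta_{t+1}e_{t+1}X_{t+1}.
\end{equation}
Let
\[
\Ee_t=\W_t\cap\Big\{\max_{1\le u\le v\le t}|X_u'(\beta_u^v-\beta^*)|\le\rho\Big\}\in\G_t .
\]
Steps 1--3 show that $\Ee_n$ fails with negligible probability. Step 4 removes the starting value, and Step 5 derives the expansion.

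\medskip\noindent\emph{Step 1: holomorphy.}
Work on $\Ee_t$ and let $\|h\|\le\rho^2/\sqrt p$. Put $\Delta_u=\beta_u^t(h)-\beta_u^t$ and $d_u=X_u'\Delta_u$. We show by downward induction that $|d_u|\le\rho$ for $1\le u\le t$.

Suppose this holds at all indices $j$ with $u<j\le t$. Then $X_j'\beta_j^t(h)$ and $X_j'\beta_j^t$ are within $2\rho$ of $X_j'\beta^*$. The average $s_j$ of $\dot\mu$ on the segment between them is within $2K\rho$ of $s_j^*$. With these slopes, and $s_j=s_j^*$ for $j\le u$, we have $\Delta_u=P_{u,t}h$. By (\ref{decay}), $|d_u|\le C\rho^2\le\rho$.

All arguments of $\tilde\mu$ therefore lie in the interior of $\Rr$, and $\beta_u^t(\cdot)$ is holomorphic on the ball $\|h\|<\rho^2/\sqrt p$. Lemma \ref{products} also gives
\begin{equation}\label{lip}
\|\Delta_u\|\le Ce^{-2\lambda(t-u)}\|h\|,\qquad\sum_{j=1}^t|d_j|^2\le\frac{C\|h\|^2}{\gamma}\le\frac{C\rho^4}{\gamma p}.
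\end{equation}
The derivative of $\beta_u^t(\cdot)$ at zero is $P^t_{u,t}$, where the superscript indicates the slopes $s_j=\dot\mu(X_j'\beta_j^t)$. Lemma \ref{products} applies to these slopes as well.

\medskip\noindent\emph{Step 2: conditional moments of an increment.}
Remain on $\Ee_t$ and take $h=h_{t+1}$. Let $\chi_{t+1}=\one\{|e_{t+1}|\le\tau\}$. When $\chi_{t+1}=1$, (\ref{scales}) gives $\|h\|\le C\rho^3/\sqrt p$, so Step 1 applies. By (\ref{cauchy}), the average of $\Delta_u$ over $\zeta_{t+1}$ is then $\gamma P_{u,t}^tX_{t+1}e_{t+1}$. By (C1),
\begin{equation}\label{drift}
E(\chi_{t+1}\Delta_u\mid\G_t)=-\gamma P_{u,t}^tE\{(1-\chi_{t+1})X_{t+1}e_{t+1}\mid\G_t\},
\end{equation}
and this vector has negligible norm.

For second moments, write $E^\circ(Z)=E\{Z\chi_{t+1}\exp(|e_{t+1}|/(2K))\mid\G_t\}$. We claim that
\begin{equation}\label{second}
E^\circ|a'\Delta_u|^2\le C\gamma^2e^{-2\lambda(t-u)}\|a\|^2
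\end{equation}
for all $u\le t$ and all $\G_t$-measurable $a\in\mathbb C^p$.

Taylor's formula gives $\Delta_{j-1}=D_j\Delta_j-\gamma\zeta_jX_j\epsilon_j$, where $D_j$ has slope $\dot\mu(X_j'\beta_j^t)$ and $|\epsilon_j|\le K|d_j|^2$. Hence
\[
a'\Delta_u=a'P_{u,t}^th-\gamma\sum_{j=u+1}^t(a'P^t_{u,j-1}X_j)\zeta_j\epsilon_j .
\]
The Cauchy--Schwarz inequality and (\ref{lip}) yield
\begin{equation}\label{self}
|a'\Delta_u|^2\le2|a'P_{u,t}^th|^2+\frac{C\gamma\rho^4}{p}\sum_{j=u+1}^t|a'P^t_{u,j-1}X_j|^2\,|d_j|^2 .
\end{equation}
Let $Q$ be the supremum of $e^{2\lambda(t-u)}E^\circ|a'\Delta_u|^2$ over $u\le t$ and $\|a\|=1$. It is finite by (\ref{lip}). Since $X_j$ is $\G_t$-measurable, $E^\circ|d_j|^2\le KpQe^{-2\lambda(t-j)}$. Conditions (C1) and (C2), with (\ref{decay}), give
\[
E^\circ|a'P_{u,t}^th|^2\le C\gamma^2e^{-4\lambda(t-u)}\|a\|^2 .
\]
Insert both bounds in (\ref{self}) and use the first inequality of (\ref{energy}). The result is $Q\le C\gamma^2+C\rho^4Q$, which proves (\ref{second}).

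\medskip\noindent\emph{Step 3: the iterates stay in the holomorphic region.}
Fix $u$ and a $\G_u$-measurable vector $a$ with $\|a\|^2\le Kp$. For $t\ge u$ define
\[
Z_t=\sum_{j=u}^{t-1}\one_{\Ee_j}\chi_{j+1}\,a'(\beta_u^{j+1}-\beta_u^j),\qquad \vartheta=\rho^{-2}\log n .
\]
By (\ref{lip}), $\vartheta$ times the modulus of the $j$th term is at most
$C\vartheta\gamma p|e_{j+1}|=C\rho^2|e_{j+1}|\le|e_{j+1}|/(2K)$.
Use $e^z\le1+z+z^2e^{|z|}$ for real $z$, together with (\ref{drift}) and (\ref{second}), and condition successively. This gives
\[
E\exp(\pm\vartheta\re Z_t)\le\exp(1+C\vartheta^2\gamma p)\le n^C,
\]
because $\vartheta^2\gamma p=\log n$. The same bound holds for $\im Z_t$. Therefore $P(|Z_t|>\rho)\le4n^{C-1/(2\rho)}$.

Apply this with $a=X_u$ for all $1\le u\le t\le n$. Outside a negligible event, all these sums have modulus at most $\rho$, the event $\W_n$ occurs, and every $\chi_t$ equals one. If $\Ee_{t-1}$ occurs as well, the sums telescope to $X_u'(\beta_u^t-\beta^*)$, and so $\Ee_t$ occurs. By induction, the complement of $\Ee_n$ is negligible.

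Taking $a=x$ for a fixed admissible $x$ shows in the same way that
\begin{equation}\label{xindex}
\max_{u,t}|x'(\beta_u^t-\beta^*)|\le\rho
\end{equation}
outside a negligible event.

\medskip\noindent\emph{Step 4: the starting value.}
We have $\beta_u-\beta_u^n=-P_{u,n}\beta^*$, where $s_j$ is now the slope of $\tilde\mu$ between $X_j'\beta_j$ and $X_j'\beta_j^n$. We take $s_j=1$ if these points coincide. The slopes satisfy (\ref{slope}), and $s_j$ depends only on the data and on $\zeta_{j+1},\dots,\zeta_n$.

Condition on data that satisfy (\ref{norms}) and the lower bound of Lemma \ref{windows}. The matrices $\re\{(\zeta_j-1)s_j\}X_jX_j'$ are martingale differences in decreasing order of $j$. On an interval $S$ of length $L$, their variance parameter is at most $Cp\|\XX_S\|^2\le CpL$. By (F) and (\ref{slope}), condition (\ref{pos}) holds for all such intervals outside a negligible event. For $u<n_0$, (\ref{decay}) then gives
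\[
\|\beta_u-\beta_u^n\|\le Ce^{-c\gamma\rho n}=Cn^{-c/\rho}.
\]
Put $\bar\beta^t=n_0^{-1}\sum_{u<n_0}\beta_u^t$. On $\Ee_{t-1}\cap\{\chi_t=1\}$, (\ref{lip}) gives
\begin{equation}\label{avinc}
\|\bar\beta^t-\bar\beta^{t-1}\|\le C\sqrt p\,|e_t|/n .
\end{equation}
So $\|\bar\beta^n\|\le K+C\sqrt p\,\tau\le n/2$ outside a negligible event. Outside such an event, therefore, no resetting occurs and $\|\bar\beta-\bar\beta^n\|$ is negligible.

\medskip\noindent\emph{Step 5: the expansion.}
Fix an admissible $x$. Define $\Hh_t(x)=\Ee_t\cap\{|x'(\bar\beta^t-\beta^*)|\le\rho\}$ and
\[
T_t=\one_{\Hh_{t-1}(x)}\,\chi_t\,\{\tilde\mu(x'\bar\beta^t)-\tilde\mu(x'\bar\beta^{t-1})\}.
\]
By (\ref{xindex}) and Step 4, the difference
\begin{equation}\label{tele}
\tilde\mu(x'\bar\beta)-\mu(x'\beta^*)-\sum_{t=1}^nT_t
\end{equation}
is negligible outside a negligible event. Its modulus is always at most $n^C$, by resetting, (\ref{slope}) and (\ref{avinc}). Its mean square is thus negligible.

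By Step 1, identity (\ref{cauchy}) applies to $T_t$ as a function of $\zeta_t$. The average over $\zeta_t$ is
\[
n^{-1}\one_{\Hh_{t-1}(x)}\,\chi_t\,\dot\mu(x'\bar\beta^{t-1})\,x'M_tX_te_t,
\qquad M_t=\one_{\Ee_{t-1}}\frac{n\gamma}{n_0}\sum_{u<\min(t,n_0)}P^{t-1}_{u,t-1}.
\]
The matrix $M_t$ is $\G_{t-1}$-measurable and does not depend on $x$. By (\ref{decay}), $\|M_t\|\le C$. Define the $\F_{t-1}$-measurable vector
\begin{equation}\label{ct}
\mathbf c_t(x)=\re E_\zeta\big\{\one_{\Hh_{t-1}(x)}\,\dot\mu(x'\bar\beta^{t-1})\,M_t'x\big\},
\end{equation}
whose norm is at most $C\sqrt p$. Apply $\re E_\zeta$ to (\ref{tele}) and remove the factors $\chi_t$, which by (C1) has a negligible cost in mean square. We obtain
\begin{equation}\label{point}
\hat y(x)=\mu(x'\beta^*)+\frac1n\sum_{t=1}^ne_tX_t'\mathbf c_t(x)+r(x),
\end{equation}
where $E\,r(x)^2$ is negligible, uniformly in admissible $x$. The sum is a martingale, so the two pointwise assertions follow from (C1) and (C2).

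For any complex numbers $f_i$, (C4) and the Cauchy--Schwarz inequality give
\begin{equation}\label{Acs}
\Big\|N^{-1}\sum_Aw_if_ix_i\Big\|^2\le KN^{-1}\sum_Aw_i|f_i|^2 .
\end{equation}
Hence $\mathbf c_t=N^{-1}\sum_Aw_i\mathbf c_t(x_i)$ has norm at most $C$. Summing (\ref{point}) over $A$, with Minkowski's inequality for the remainders, proves (\ref{lin}). Orthogonality of martingale differences gives the bound $C/n$.

Finally, the increments $\one_{\Ee_{t-1}}\chi_t(\bar\beta^t-\bar\beta^{t-1})$ obey (\ref{avinc}), and their conditional means are negligible by (\ref{drift}). With Step 4, this gives $E\|\bar\beta-\beta^*\|^2\le Cp/n$. The function $\beta\mapsto N^{-1}\sum_Aw_i\tilde\mu(x_i'\beta)$ is $C$-Lipschitz by (\ref{slope}) and (C4). The assertion about $R$ independent passes follows. \qed

\subsection{Proofs of Theorem \ref{stable} and Corollary \ref{fixed}}\label{pstable}

Fix $t\le n_0$ and work on $\Ee_{t-1}$. Put $l_0=\lfloor(t-1)/L\rfloor$ and $u_l=t-1-lL$. Write
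\[
P_l=P^{t-1}_{u_l,t-1},\qquad\omega_l=L^{-1}\sum_{u_{l+1}<j\le u_l}\|J_j-J\| .
\]
The slopes are within $K\rho$ of $s_j^*$. So (\ref{norms}), (\ref{conc1}) and (\ref{onewindow}) give, for $l<l_0$,
\[
\|P_l-P_{l+1}-\gamma LJP_l\|\le C\gamma L(\rho+\omega_l)\|P_l\| .
\]
Sum over $l$, multiply by $J^{-1}$ and use (\ref{decay}) to get
\[
\Big\|\gamma L\sum_{l<l_0}P_l-J^{-1}\Big\|\le C\Big(\rho+e^{-2\lambda t}+\gamma\sum_{j<t}e^{-2\lambda(t-j)}\|J_j-J\|\Big).
\]
By (\ref{decay}), the second part of (\ref{onewindow}) and $n/n_0\le1+C\rho$, the matrix $M_t$ is within $C\rho$ of $\gamma L\sum_{l<l_0}P_l$.

In (\ref{ct}), the indicator vanishes with negligible probability. When it equals one, $\dot\mu(x'\bar\beta^{t-1})$ is within $K\rho$ of $\dot\mu(x'\beta^*)$. Use (\ref{Acs}) and average over $t$, noting that $1/(n\gamma)\le\rho$ and that at most $2\rho n$ indices exceed $n_0$. This gives
\[
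\frac1n\sum_tE\|\mathbf c_t-\mathbf c\|\le C\Big(\rho+\frac1n\sum_tE\|J_t-J\|\Big).
\]
Both $\mathbf c_t$ and $\mathbf c$ are bounded, so the same bound holds for the squared norms. Theorem \ref{stable} now follows from (\ref{lin}) and martingale orthogonality.

For Corollary \ref{fixed}, the conditional law of $X_t$ is uniform on the units not yet used. These form a simple random subset of size $l\ge\rho n$. We use the matrix Chernoff bound for sampling without replacement (Tropp, 2011b, Theorem 2.2). It implies the following for a finite family of positive semidefinite $p\times p$ matrices with average $I$ and norms at most $b$: the average of $l$ sampled members is within $\rho$ of $I$ except with probability $2p\exp\{-\rho^2l/(3b)\}$.

Apply this, after whitening, to $x_ix_i'$ and to $\dot\mu(x_i'\beta^*)x_ix_i'$, with $b=Cp$. With probability tending to one, (C2) and $\|J_t-J\|\le C\rho$ hold at all steps. From the first step at which either would fail, replace the data by independent uniform draws from the covariates of $B$, with zero errors. Theorem \ref{stable} applies to the modified process, which equals the original with probability tending to one. Restoring the $\lceil\rho n\rceil$ omitted units to the average in (\ref{tilde}) changes it by $O(\rho/n)$ in mean square. \qed

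\subsection{Proof of Theorem \ref{limit}}

\noindent\emph{Part (a).}
Let $\bar x=N^{-1}\sum_Aw_ix_i$, $D_t=I-\gamma X_tX_t'$ and $b_{u,t}=D_t\cdots D_{u+1}\bar x$. Since $\gamma\|X_t\|^2\le1$, we have $\|D_tb\|^2\le\|b\|^2-\gamma(X_t'b)^2$. Thus $E_0\|b_{u,t}\|^2\le C(1-\gamma/K)^{t-u}$. The recursion gives
\[
\hat\theta-\theta_A=-\frac1{n_0}\sum_{u<n_0}b_{u,n}'\beta^*
+\frac1{n_0}\sum_{t=1}^ne_tX_t'\Big(\gamma\sum_{u<\min(t,n_0)}b_{u,t-1}\Big).
\]
The first term has mean square at most $Ce^{-cn/p}$. The vector in parentheses is $\F_{t-1}$-measurable, and it has bounded mean square by Minkowski's inequality. The second term therefore has mean square at most $C/n$.

\medskip\noindent\emph{Part (b).}
Here $\theta_A=\iota_1'\beta$, where we write $\beta$ for $\beta^*$. Call $X_t$ \emph{spherical} if it is drawn uniformly from the sphere of radius $\sqrt p$, independently of the past. For a small absolute constant $c_0$, set
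\[
\Delta=c_0(p/n)e^{-n/p}\ge c_0e^{-2n/p}.
\]
If $\Delta\le10n^{-1/2}$, use spherical covariates and $\beta=\pm\iota_1/(4\sqrt n)$. The Kullback--Leibler divergence is $1/8$, and Pinsker's inequality proves the claim. From now on let $\Delta>10n^{-1/2}$, which forces $p\ge2n/\log n$.

As in Robins and Ritov (1997), we use a prior under which the outcome model and the unknown selection rule are dependent. Let $\sigma$ be a uniform sign and, given $\sigma$, let $\beta\sim N(\sigma\Delta\iota_1,I/n)$. We construct a recruitment process whose output carries no information about $\sigma$.

\smallskip\emph{The process.}
The state $(b,d,\Sigma)$ starts at $(0,\Delta\iota_1,I/n)$. At step $t$, put $u=d/\|d\|$, $H=I-uu'$ and $\kappa=\|d\|/p$. Generate
\[
\xi_t\sim N(\nu_t,\ I-\kappa^2H\Sigma^{-1}H),\qquad\nu_t=\sigma\kappa H\Sigma^{-1}(\beta-b-\sigma d),
\]
and recruit a respondent with
\[
X_t=H\xi_t-p^{-1}\|H\xi_t\|^2u .
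\]
After observing $Y_t$, put $\Sigma_-=\Sigma-\kappa^2H$ and update the state to
\[
d_+=d+\kappa H\xi_t,\qquad
b_+=b+\frac{\Sigma_-X_t(Y_t-X_t'b)}{1+X_t'\Sigma_-X_t},\qquad
\Sigma_+^{-1}=\Sigma_-^{-1}+X_tX_t' .
\]
Halt before step $t$ if $\|\Sigma^{-1}\|>100n$, and halt before recruiting if $\|\xi_t\|^2>2p$. Until halting, $\|d_+\|^2\le(1+2/p)\|d\|^2$. Hence $\|d\|\le c_0p/n$ and $\kappa\le c_0/n$, and all covariance matrices above are positive definite.

\smallskip\emph{The sign is hidden.}
The state is a function of the past pairs $(\xi_j,Y_j)$ alone. We claim that $\beta\sim N(b+\sigma d,\Sigma)$ given these pairs and $\sigma$.

Suppose this holds before step $t$. Then $\xi_t$ is conditionally $N(0,I)$ and $\operatorname{Cov}(\beta,\xi_t)=\sigma\kappa H$. Given $\xi_t$ as well, $\beta\sim N(b+\sigma d_+,\Sigma_-)$. The choice of $X_t$ ensures that
\[
X_t'd_+=\kappa\|H\xi_t\|^2-p^{-1}\|H\xi_t\|^2\|d\|=0 .
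\]
So $Y_t$ is conditionally $N(X_t'b,\,1+X_t'\Sigma_-X_t)$, and the normal updating formula proves the claim for the next step. Neither conditional law, of $\xi_t$ or of $Y_t$, involves $\sigma$. The output up to halting is therefore independent of $\sigma$.

\smallskip\emph{Halting is unlikely.}
Under the prior, the $\xi_t$ are independent standard normal vectors, which we continue independently after halting. Write $u_t$ for the direction at step $t$, kept fixed after halting. The $u_t'\xi_t$ are also independent standard normal variables. With probability tending to one, $\max_t\|\xi_t\|^2\le2p$, the matrix with rows $\xi_t'$ has norm at most $3\sqrt n$, and $\sum_t(u_t'\xi_t)^2\le4n$.

On this event $\|X_t-\xi_t\|\le|u_t'\xi_t|+2$, so $\sum_tX_tX_t'\preceq49nI$ up to halting. Since $\Sigma_-\succeq(1-100c_0^2/n)\Sigma$, induction gives
\[
\Sigma^{-1}\preceq(1-100c_0^2/n)^{-n}\,50nI\preceq100nI .
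\]
Thus halting has probability $o(1)$.

The variable $\|\Sigma^{-1/2}(\beta-b-\sigma d)\|^2$ is conditionally $\chi^2_p$. With probability tending to one it is at most $2p$ at every step, and then $\|\nu_t\|\le15c_0\le1/10$. Also $\|\beta\|\le3$ with probability tending to one.

\smallskip\emph{The conditions hold.}
For fixed $(\sigma,\beta)$ with $\|\beta\|\le3$, the construction is a randomized rule based on earlier answers. Let it halt also when $\|\nu_t\|>1/10$, and let it use spherical covariates from the halting step onward. At a step begun without halting, $p^{-1}\|H\xi_t\|^2\to1$ in conditional mean square, and $\|\xi_t\|^2>2p$ has conditional probability at most $e^{-cp}$. Hence, uniformly in operator norm,
\[
E(X_tX_t'\mid\F_{t-1})=H+(\nu_t-u)(\nu_t-u)'+o(1).
\]
Its eigenvalues lie in $[1/2,2]$. Since $\|X_t\|^2\le2p+4$, conditions (C1)--(C4) hold.

These changes affect an event of prior probability $o(1)$. So every estimator has $\sigma T\le0$ with probability at least $1/2-o(1)$. On the other hand, $\sigma\iota_1'\beta\ge\Delta/2$ with probability above $0.99$. Therefore $|T-\theta_A|\ge\Delta/2$ with probability at least $0.49-o(1)$, which proves (b).

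We also verify the remark after the theorem. For a fixed unit vector $a$, the variables $(a'X_t)^2$ have conditional means at least $1/2$ and bounded conditional second moments. The inequality $e^{-z}\le1-z+z^2/2$ for $z\ge0$ gives $P\{\sum_t(a'X_t)^2\le n/4\}\le e^{-cn}$. Take a union bound over a $1/100$-net of the sphere with at most $201^p$ points, and use $\sum_tX_tX_t'\preceq49nI$. For $p\le cn$, the least eigenvalue of $\sum_tX_tX_t'$ is at least $(0.43)^2n>n/6$ with probability tending to one.

\medskip\noindent\emph{Part (c).}
Let $\varepsilon=1/\log n$. Run the preceding construction, treat its normal answers as latent variables $Y_t^\circ$, and take the logistic parameter to be $\varepsilon\beta$. Halt also if a proposed covariate vector has $|\varepsilon X_t'\beta|>1$, and replace any spherical vector with this property by zero. For $\|\beta\|\le3$, these events have conditional probability at most $e^{-c\log^2n}$. The preceding conclusions therefore persist. The points of $A$ are admissible with prior probability tending to one.

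For real $z$, let $\psi(z)$ be the projection on $[0,1]$ of $\re E\tilde\mu(z+\ii\varepsilon Z)$, where $Z\sim N(0,1)$. Release $Y_t\sim\text{Bernoulli}\{\psi(\varepsilon Y_t^\circ)\}$. This transformation does not involve $(\sigma,\beta)$, so it reveals nothing further about $\sigma$.

For large $n$ the projection is inactive when $z$ is within $K^{-2}$ of $\I$. If $e$ is the latent normal error, then $e+\ii Z$ is rotationally symmetric. The mean value property and normal tail bounds give
\[
E\{\psi(\varepsilon Y_t^\circ)\mid\F_{t-1},X_t\}=\mu(\varepsilon X_t'\beta)+O(e^{-c\log^2n}).
\]
Changing each $Y_t$ with probability $O(e^{-c\log^2n})$ makes the logistic model exact, at a total variation cost of $o(1)$. The latent variables are included in the filtration.

It remains to separate the targets. Write $F(\beta)=N^{-1}\sum_Aw_i\mu(x_i'\beta)$. By (\ref{Acs}), $\|\nabla F\|\le C$ and $\|\nabla F(\beta)-\iota_1/4\|\le C\|\beta\|$. The prior means of $F(\varepsilon\beta)$ under the two signs therefore differ by at least $\varepsilon\Delta/4$. By the Gaussian Poincar\'e inequality, the standard deviations are at most $C\varepsilon n^{-1/2}$. This is $o(\varepsilon\Delta)$, because $\Delta\ge c_0n^{-1/4}$. Comparing $T$ with the midpoint of the two means proves (c) as in (b). \qed

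\subsection{Proof of Theorem \ref{ci}}

Apply Theorem \ref{main} to each group, conditionally on everything that precedes it. This gives $(\hat\theta_j-\theta_A)/k=\xi_j+r_j/k$, where the $\xi_j$ are martingale differences. Since $n/k\ge\sqrt n$ and the value of $\rho$ for size $n/k$ tends to zero, $\max_jEr_j^2$ is smaller than every power of $n$.

Each $e_tX_t'\mathbf c_t$ has conditional second moment at most $C$ and conditional fourth moment at most $Cp$. Rosenthal's martingale inequality (Hall and Heyde, 1980, Theorem 2.12) gives
\[
E(\xi_j^4\mid\text{past})\le Cn^{-4}\{(n/k)^2+pn/k\}\le C(kn)^{-2}.
\]
It follows that
\[
\bar\theta-\theta_A=\sum_j\xi_j+o_p(n^{-1/2}),\qquad\hat V_B=\sum_j\xi_j^2+o_p(n^{-1})=O_p(n^{-1}).
\]

Put $\ell=\log(2/\alpha)$ and $\vartheta=\pm(2\ell/v)^{1/2}$, so that $\vartheta^2=O(n_*)$. The inequality $\exp(z-z^2/2)\le1+z+C|z|^3$ holds for all real $z$. Successive conditioning gives
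\[
E_0\exp\Big(\vartheta\sum_j\xi_j-\frac{\vartheta^2}2\sum_j\xi_j^2\Big)\le1+O(k^{-1/2}).
\]
Let $G=\vartheta(\theta_A-\theta^*)-\vartheta^2V_A/2$, and include the population covariates in $\F_0$, or simply $\theta^*$ if it is random. If the event in (\ref{interval}) fails, then $\vartheta(\bar\theta-\theta^*)-\vartheta^2\hat V/2>\ell$ for one of the two signs. For each sign and each $\eta>0$, the conditional Markov inequality bounds this probability by
\[
E\min(1,e^{\eta-\ell+G})+o(1).
\]
Along any subsequence on which $\vartheta^2V_A\to b^2$, the variable $G$ converges in law to $N(-b^2/2,b^2)$. The limit of the bound is then at most $e^\eta\alpha/2$. Letting $\eta\to0$ proves (\ref{interval}).

For the last assertion, pass to a subsequence on which $\sigma_n^2\to\sigma^2$. Then $n\sum_j\xi_j^2\to\sigma^2$ in probability, and $E\max_jn\xi_j^2\to0$. The martingale central limit theorem (Hall and Heyde, 1980, Theorem 3.2, with a constant limiting variance) gives $\sqrt n\sum_j\xi_j\to N(0,\sigma^2)$. Its hypotheses persist after conditioning on any $\F_0$-events with probabilities bounded away from zero. The limit is therefore independent of the limit of $(\theta_A-\theta^*)/V_A^{1/2}$, and Slutsky's lemma completes the proof. \qed

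\subsection{Proof of Proposition \ref{fail}}

Let $S_j$ be the total of the answers in region $j$. Let $\bar y_j$ and $\bar s_j$ be the sample means of the answers and of $s$ in that region. Least squares gives
\[
\hat\beta_1=\frac{\sum_ts_te_t-\sum_j\bar s_jS_j}{\sum_t(s_t-\bar s_{j(t)})^2},\qquad
\hat\theta_I=\hat\beta_1\Big(\frac12-\frac1q\sum_j\bar s_j\Big)+\frac1q\sum_j\bar y_j,
\]
where $j(t)$ is the region of respondent $t$.

Since $n/(q\log n)\to\infty$, each region has $\{1+o_p(1)\}n/(2q)$ respondents in each half, uniformly over regions. The errors are independent of the regions, and the $s_t$ are independent given both. Hoeffding's inequality gives $\max_j|\bar s_j-\sigma_j/4|=o_p(1)$. So the denominator of $\hat\beta_1$ is $\{15/16+o_p(1)\}n$, and $q^{-1}\sum_j\bar s_j=o_p(1)$.

We also have $\sum_ts_te_t=O_p(\sqrt n)$, $q^{-1}\sum_j\bar y_j=O_p(n^{-1/2})$ and $\sum_j|S_j|=O_p(\sqrt{nq})$. Finally, $\sum_j\sigma_jS_j$ equals the sum of the absolute first-half totals plus $O_p(\sqrt n)$. It is therefore $\{1+o_p(1)\}\sqrt{nq/\pi}$. Substitution proves the result, since $\theta_A=0$. \qed

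\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Bonhomme, S., Jochmans, K., Newey, W. K. and Weidner, M. (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.

Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

Chen, S., Yang, S. and Kim, J. K. (2022). Nonparametric mass imputation for data integration. \emph{Journal of Survey Statistics and Methodology} 10, 1--24.

Chen, Y., Li, P. and Wu, C. (2020). Doubly robust inference with nonprobability survey samples. \emph{Journal of the American Statistical Association} 115, 2011--2021.

Deshpande, Y., Mackey, L., Syrgkanis, V. and Taddy, M. (2018). Accurate inference for adaptive linear models. \emph{International Conference on Machine Learning}.

Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

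Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L. and Wainwright, M. J. (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.

Kim, J. K., Park, S., Chen, Y. and Wu, C. (2021). Combining non-probability and probability survey samples through mass imputation. \emph{Journal of the Royal Statistical Society, Series A} 184, 941--963. arXiv:1812.10694.

Kim, J. K. and Rao, J. N. K. (2012). Combining data from two independent surveys: a model-assisted approach. \emph{Biometrika} 99, 85--100.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

Kowshik, S., Nagaraj, D., Jain, P. and Netrapalli, P. (2021). Near-optimal offline and streaming algorithms for learning non-linear dynamical systems. \emph{Advances in Neural Information Processing Systems} 34.

Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Annals of Statistics} 10, 154--166.

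Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. \emph{Conference on Learning Theory}.

Lin, L., Khamaru, K. and Wainwright, M. J. (2023). Semi-parametric inference based on adaptively collected data. arXiv:2303.02534.

Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Lin, L., Ying, M., Ghosh, S., Khamaru, K. and Zhang, C.-H. (2023). Statistical limits of adaptive linear models: low-dimensional estimation and inference. \emph{Advances in Neural Information Processing Systems} 36.

Lyness, J. N. and Moler, C. B. (1967). Numerical differentiation of analytic functions. \emph{SIAM Journal on Numerical Analysis} 4, 202--210.

Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. \emph{SIAM Journal on Control and Optimization} 30, 838--855.

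Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Annals of Statistics} 16, 356--366.

Rivers, D. (2007). Sampling for web surveys. \emph{Proceedings of the Joint Statistical Meetings}.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine} 16, 285--319.

Rubin, D. B. (1976). Inference and missing data. \emph{Biometrika} 63, 581--592.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Communications in Statistics, Theory and Methods} 18, 4335--4358.

Tropp, J. A. (2011a). Freedman's inequality for matrix martingales. \emph{Electronic Communications in Probability} 16, 262--270.

Tropp, J. A. (2011b). Improved analysis of the subsampled randomized Hadamard transform. \emph{Advances in Adaptive Data Analysis} 3, 115--126.

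Wolter, K. M. (2007). \emph{Introduction to Variance Estimation}, 2nd edition. Springer.

Yang, S., Kim, J. K. and Song, R. (2020). Doubly robust inference when combining probability and non-probability samples with high dimensional data. \emph{Journal of the Royal Statistical Society, Series B} 82, 445--465.

Zhang, K. W., Janson, L. and Murphy, S. A. (2021). Statistical inference with M-estimators on adaptively collected data. \emph{Advances in Neural Information Processing Systems} 34.

\endgroup
\end{document}
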